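# A Variance-Based Analysis of Adaptive Grid Coverage under Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz condition can be checked on a compact domain by sampling every cell of a fine grid. When the samples come from one trajectory of a controlled system, the sampler must travel to each cell, and it usually does not know the dynamics. We determine the worst-case cost of this task up to logarithmic factors. With $S$ cells, $A$ actions and diameter $D$, covering the grid with probability $1-\delta$ takes $\tilde\Theta(DSA\ln(1/\delta))$ steps. Collecting $B$ prescribed samples adds $\Theta(DB)$. The best earlier bound known to us is $\tilde O(DB+D^{3/2}S^2A)$, which is quadratic in the number of cells. Our sampler runs in polynomial time and does not need to know $D$. It keeps two batches of observations for each cell and action, and chooses between them by a fresh coin whenever it plans. A new decoupling inequality shows that this choice turns separate leave-one-out estimates into a joint exponential bound. The same analysis gives regret $\tilde O(\sqrt{DSAT})$ in average-reward learning at every horizon $T$, with no burn-in term, when a bound on $D$ is known.

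## 1 Introduction

Certificates of stability and convergence are often inequalities that must hold at every point of a continuous state space. One example is the contractive drift condition $KV-V+U\le 0$ of Qu et al. (2024). If the residual $\Psi=KV-V+U$ is $\tilde L$-Lipschitz on $[0,1]^d$, one asks for a sample $\mathcal M$ with
$$P\Big(\sup_{x\in[0,1]^d}\Psi(x)\le\max_{x\in\mathcal M}\Psi(x)+\varepsilon_0/2\Big)\ge 1-\delta. \tag{1}$$
It is enough that $\mathcal M$ meets all $S=\lceil 2\tilde L\sqrt d/\varepsilon_0\rceil^d$ cells of a regular grid. Lyu (2025) showed by a variance computation that $O(S\ln(2S/\delta))$ independent uniform samples suffice, and named adaptive sampling as a direction for further work.

Adaptivity matters most when the system cannot be placed at an arbitrary point. The sampler then chooses one of $A$ actions, observes where it lands, and continues from there. Suppose that each cell can be reached from any other in at most $D$ expected steps by someone who knows the dynamics. How many steps does a sampler need if it does not know them?

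Tarbouriech et al. (2021a) proved that $B$ prescribed samples can be collected in $\tilde O(DB+D^{3/2}S^2A)$ steps. On a grid, the factor $S^2$ changes $\varepsilon_0^{-d}$ into $\varepsilon_0^{-2d}$, as if the dimension had doubled. It arises because a plan computed from estimated transitions depends on the errors in those estimates. The usual remedy is to control each estimate in all $S$ directions at once.

We show that the second factor of $S$ is unnecessary. There are three contributions.

- We give a sampler that collects the prescribed samples in $O\big(DB+DSA\ln^4(2DSA)\ln(1/\delta)\big)$ steps. A lower bound shows that only the factor $\ln^4(2DSA)$ can be improved in the worst case (Theorem 1).
- We prove a decoupling inequality for functions of independent variables (Lemma 1). It gives joint control of errors that depend on each other cyclically, as they do whenever a trajectory can revisit a cell.
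- We show that the cost of learning is paid once for a whole list of tasks (Theorem 2). A single task gives the minimax regret rate at all horizons (Corollary 2).

Section 2 reviews earlier work. Section 3 gives the model, the results and the sampler. Section 4 examines three examples, and Sections 5 and 6 discuss impact and limitations. The proofs are in the appendices.

## 2 Related Work

Coverage without control has been studied for independent samples (Penrose, 2023; Lyu, 2025) and for random walks (Zhai, 2018). The closest work to ours is Tarbouriech et al. (2021a), who posed the sample collection problem in the form used here. Al-Marjani et al. (2023) obtained instance-dependent bounds when the system is reset after each episode.

A term proportional to $S^2A$ also appears in sharp analyses of related problems with a time-independent kernel. These include episodic learning (Zhang et al., 2021), stochastic shortest paths (Tarbouriech et al., 2021b) and average-reward learning (Zamir et al., 2026).

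This term has been removed in two other settings, and we use ideas from both. With a simulator, sample sizes are fixed in advance, and a leave-one-out argument applies (Agarwal et al., 2020; Li et al., 2024). With a separate kernel at each stage of an episode, Zhang et al. (2024) take a union bound over the orders in which sample sizes can double. Their argument needs a joint tail bound for all estimation errors, which they obtain from the acyclic order of the stages. Lemma 1 supplies such a bound when there is no such order.

Several other ingredients are borrowed. The use of a monotone variance bonus follows Zhang et al. (2021). Choosing one of two copies of each datum is the supersample construction of Steinke and Zakynthinou (2020), and Blanc (2023) uses subsampling to limit adaptive overfitting. The proof of Lemma 1 uses Shearer's entropy inequality (Chung et al., 1986). Our lower bound adapts the hidden-action construction of Jaksch et al. (2010).

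## 3 Preliminaries and Main Results

### 3.1 Mathematical Setting and Core Assumptions

Let $\mathcal S$ be a set of $S\ge2$ cells and $\mathcal A$ a set of $A$ actions. A *pair* is an element $z=(s,a)$ of $\mathcal S\times\mathcal A$, and we write $N=SA$. We assume the following.

1. At step $t$ the sampler observes its cell $s_t$, chooses an action $a_t$, and thereby *plays* the pair $z_t=(s_t,a_t)$. There are no resets.
2. Given the past, $s_{t+1}$ has law $P_{z_t}$. The kernel $P$ is unknown.
3. The diameter $D=\max_{s,v}\operatorname{dist}(s,v)$ is finite. Here $\operatorname{dist}(s,v)$ is the least expected number of steps in which a policy reaches $v$ from $s$.

For a function $V$ on cells, $P_zV$ and $\operatorname{Var}_{P_z}V$ denote its mean and variance under $P_z$. The letter $C$ denotes absolute constants.

A *quota* $b$ requires each pair $z$ to be played at least $b_z$ times, where $b_z$ is a nonnegative integer. The least expected time between two plays of $z=(s,a)$ is
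$$\tau_z=1+P_z\operatorname{dist}(\cdot,s)\le D+1.$$
Put $B=\sum_z b_z$ and $\mu=\sum_z b_z\tau_z$, so that $\mu\le 2DB$.

### 3.2 Main Theorems and Corollaries

**Theorem 1 (Sample complexity linear in the number of cells).** *Let $0<\delta\le1/2$.*

*(a) There is a sampler, given only $S$, $A$, $b$ and $\delta$, that in every model and from every initial cell meets the quota within*
$$M=C\Big(\mu+DSA\,\ln^4(2DSA)\,\ln\frac1\delta\Big)$$
*steps with probability at least $1-\delta$. It uses a number of arithmetic operations polynomial in $S$, $A$ and the number of steps.*

*(b) Let $A\ge3$ and $D\ge4\log_2S$. If a sampler visits every cell within $M$ steps with probability at least $1-\delta$ in every model of diameter at most $D$, then*
$$M\ge\frac1{24}\,DSA\,\ln\frac1\delta .$$
*Moreover, for each $B$ there are such a model and a quota of total $B$ that require $M\ge DB/4$, even when $P$ is known.*

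Taking $b\equiv1$ answers the verification question.

**Corollary 1.** *If the cells form the grid of Section 1, then (1) holds for the points of one trajectory of length $O\big(DSA\ln^4(2DSA)\ln(1/\delta)\big)$.*

Theorem 1(a) follows from a statement about lists of tasks. A *task* is a known function $r:\mathcal S\times\mathcal A\to[0,1]$. For $\bar D\ge1$, a number $\rho\in[1/(2\bar D),1]$ is a *$\bar D$-certified rate* for $r$ if some $h:\mathcal S\to[0,\bar D]$ satisfies
$$1+h(s)\le\max_a\Big\{\frac{r(s,a)}{\rho}+P_{s,a}h\Big\}\qquad\text{for all }s. \tag{2}$$
The sampler knows neither $\rho$ nor $h$.

Fix tasks $r_1,\dots,r_k$. The index $j_t$ of the task in force at step $t$ may be any function of the observed history, provided that it is nondecreasing in $t$.

**Theorem 2 (One learning cost for all tasks).** *Let $T\ge2$ be an integer, $0<\varepsilon\le1/4$, $0<\delta<1$, and*
$$\ell=\ln\frac{36NkT\bar D}{\varepsilon\delta}.$$
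*Suppose that each $r_j$ has a $\bar D$-certified rate $\rho_j$. With probability at least $1-\delta$, the sampler of Section 3.3 satisfies*
$$\sum_{i=1}^t\frac{r_{j_i}(z_i)}{\rho_{j_i}}\ \ge\ (1-5\varepsilon)\,t-\frac{C\bar D(N+k)\ell^4}{\varepsilon}\qquad\text{for all }t\le T .$$

For a task $r$, the optimal long-run average reward $\rho^*$ and a bias function $h^*$ satisfy $\rho^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\}$ (Puterman, 1994). Following a fastest policy between two cells shows that $\max h^*-\min h^*\le D$.

**Corollary 2 (Regret without burn-in).** *Suppose that the sampler is given $r$, $T$, $\delta$ and a number $\bar D\ge\max\{1,\max h^*-\min h^*\}$. For every $T\ge2$ it can ensure, with probability at least $1-\delta$, that*
$$\rho^*T-\sum_{t=1}^Tr(z_t)\le C\sqrt{\bar DSAT}\;\ln^2\frac{2\bar DSAT}{\delta}.$$

With $\bar D=D$, this matches the $\Omega(\sqrt{DSAT})$ lower bound of Jaksch et al. (2010), up to logarithms, throughout its range $T\ge DSA$. A bound with an additive term $DS^2A$ does so only for $T\gtrsim DS^3A$.

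### 3.3 The Two-Copy Sampler

The inputs are $\bar D,T,\varepsilon,\delta$ and the tasks. Set
$$H=3\bar D,\qquad \lambda=\frac{\varepsilon}{16H},\qquad \gamma=1-\frac\varepsilon H,\qquad \Theta=\{(1+\varepsilon)^i:i\ge0\}\cap[1,2H].$$

**Data.** The successive outcomes of each pair are cut into blocks of sizes $1,1,2,2,4,4,\dots$. The two blocks of size $2^l$ are *copy 0* and *copy 1* of level $l$. Let $l_z$ be the highest level at which both copies for $z$ are complete, with $l_z=-1$ if there is none.

**Rounds.** A new round begins whenever some $l_z$ increases or the task changes. At the start of a round with task $r_j$, the sampler does the following.

1. It tosses a fresh fair coin $J_z\in\{0,1\}$ for every pair. If $l_z\ge0$, let $\hat P_z$ be the empirical law of copy $J_z$ of level $l_z$, let $n_z=2^{l_z}$, and put
$$F_z(V)=\hat P_zV+\lambda\operatorname{Var}_{\hat P_z}V+\frac{\ell}{\lambda n_z}.$$
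2. For each $\theta\in\Theta$ it considers the equations
$$Q(z)=\big[\theta r_j(z)-1+\gamma F_z(V)\big]_0^H,\qquad V(s)=\max_aQ(s,a). \tag{3}$$
Here $[\,\cdot\,]_0^H$ is truncation to $[0,H]$, and $Q(z)=H$ when $l_z=-1$. The solution is unique (Appendix B.1). By iteration, the sampler computes $\tilde Q$ with $\|\tilde Q-Q\|_\infty\le\varepsilon$.
3. It selects the smallest $\theta$ for which $\max_a\tilde Q(s,a)\ge1/2$ in every cell, or $\theta=1$ if there is none. Until the round ends, it plays actions that maximize the corresponding $\tilde Q(s_t,\cdot)$.

In (3), each step costs one unit and rewards are priced at $\theta$. Step 3 looks for the lowest price at which an optimistic plan can break even.

## 4 Analytical Studies

We report no simulations. Three examples show what the results do and do not give.

### 4.1 A System with Local Controls

Suppose that $d$ and $A$ are fixed and that the system can be steered across the cube at a speed of order one cell per step. Then $D\asymp\varepsilon_0^{-1}$. We make no assumption on where the other actions lead. Corollary 1 verifies (1) in $\tilde O(\varepsilon_0^{-d-1})$ steps, whereas the earlier general bound gives $\tilde O(\varepsilon_0^{-2d-3/2})$.

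### 4.2 Independent Sampling

The setting of Lyu (2025) has $A=1$ and a uniform kernel, so $D=S$. Here $O(S\ln(S/\delta))$ steps suffice, and Theorem 1(a) is loose. The theorem is sharp over the class of models with given $S$, $A$ and $D$, but not for each model.

### 4.3 The Role of the Second Copy

Let $x_1,\dots,x_N$ be independent and uniform modulo $q$, and let $f_z(x)=\ln q\cdot\mathbf 1\{\sum_ix_i=0\}$ for every $z$. Each $f_z$ satisfies the leave-one-out bound $\mathbb E[e^{f_z}\mid x_{-z}]\le2$. Yet $\sum_zf_z=N\ln q$ with probability $1/q$. Leave-one-out bounds alone therefore give no joint exponential tail. Lemma 1 recovers one by retaining only those errors that persist for a fraction $\eta$ of the random choices between two copies.

## 5 Broader Impact

The results concern verification on systems that cannot be reset, where each sample costs operating time. They show that the required time is linear in the size of the grid for a given diameter. The sampler deliberately tries unfamiliar actions, so a physical application would need separate safety constraints. We have not optimized the constants and make no claim about practical performance.

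## 6 Conclusion and Future Work

Adaptive coverage under unknown dynamics has worst-case sample complexity $DSA\ln(1/\delta)$, up to a factor $\ln^4(2DSA)$. Three questions remain. The first is the correct power of the logarithm. The second is whether $\mu$ can be replaced by the optimal time with known dynamics, which is smaller when one route serves several quotas. Our proof of optimism needs a list of tasks fixed in advance and does not give this. The third is to allow the next cell to depend on the position inside the current cell, which Assumption 2 excludes.

## A Appendix: A Decoupling Inequality

Let $X=(X_z^0,X_z^1)_{z\le N}$ consist of $2N$ independent random variables on finite sets, with $X_z^0$ and $X_z^1$ both of law $\nu_z$. For $J\in\{0,1\}^N$, write $X^J=(X_z^{J_z})_z$. Let $P_J$ denote probability over a uniform $J$ with $X$ held fixed. For a function $f$ of $N$ variables, define
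$$m(f;X)=\max\{m:P_J(f(X^J)\ge m)\ge\eta\}.$$
This quantile is nondecreasing in $f$, and its maximality gives
$$P_J\big(f(X^J)>m(f;X)\big)<\eta. \tag{4}$$

**Lemma 1.** *Let $0<\eta\le1/2$ and $\Lambda\ge1$. Let $f_1,\dots,f_N$ be nonnegative functions such that $\int e^{f_z(x)}\,\nu_z(dx_z)\le\Lambda$ for every $z$ and all values of the other coordinates. Then for every $u>0$, with probability at least $1-e^{-u}$,*
$$\sum_z m(f_z;X)\le N\Big(\ln\frac2\eta+4\ln\Lambda\Big)+32\,u\ln\frac1\eta .$$

*Proof.* Put $q=1/(8\ln(1/\eta))$. Let $I$ contain each coordinate independently with probability $q$. Let $y\in\{0,1\}^N$ be uniform and independent of $I$, and set $Y=(I,y_I)$.

**Step 1: revealing a few coordinates preserves an event.** Let $E$ be an event about $y$ with $P(E)\ge\eta$. We claim that
$$P\big(P(E\mid Y)\ge\eta/2\big)\ge1/2. \tag{5}$$
Write $\mathsf H$ for entropy under the law of $y$ conditioned on $E$. For fixed $I$, the relative entropy of the conditioned law of $y_I$ with respect to the uniform law is
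$$\sum_{i\in I}\big(\ln2-\mathsf H(y_i\mid y_{I\cap[1,i)})\big)\le\sum_{i\in I}\big(\ln2-\mathsf H(y_i\mid y_{[1,i)})\big).$$
The average of the right side over $I$ is $q\ln(1/P(E))\le1/8$. By Pinsker's inequality, conditioning on $E$ changes the law of $Y$ by at most $1/4$ in total variation.

The event $E'=\{P(E\mid Y)<P(E)/2\}$ is determined by $Y$ and satisfies $P(E'\mid E)\le P(E')/2$. Hence $P(E')/2\le1/4$, which proves (5).

**Step 2: conditional independence.** For $z\in I$, let $g_z(X,Y)\ge1$ be the average of $e^{f_z(X^J)}$ over all $J$ such that
$$J_z=1-y_z,\qquad J_{z'}=y_{z'}\quad\text{for }z'\in I\setminus\{z\}.$$
Fix $Y$, and call the variables $X_z^{1-y_z}$, $z\in I$, *hidden*. The function $g_z$ involves only one hidden variable, namely its own. Given the variables that are not hidden, the $g_z$ are therefore independent, each with mean at most $\Lambda$. Thus $\mathbb E_X\prod_{z\in I}(g_z/\Lambda)\le1$. Averaging over $Y$ and applying Jensen's inequality gives
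$$\mathbb E_X\exp\Big(\mathbb E_Y\sum_{z\in I}\ln g_z-qN\ln\Lambda\Big)\le1. \tag{6}$$

**Step 3: comparison with the quantiles.** Fix $X$ and $z$, and write $m_z=m(f_z;X)$. There is $c\in\{0,1\}$ such that the set
$$E=\{J_{-z}:\ f_z(X^J)\ge m_z\text{ when }J_z=c\}$$
has probability at least $\eta$.

With probability $q/2$ we have $z\in I$ and $y_z=1-c$. Independently of this, (5) applied to the other coordinates shows that, with probability at least $1/2$, the conditional probability of $E$ is at least $\eta/2$. When both events occur, $g_z\ge e^{m_z}\eta/2$. Since $\ln g_z\ge0$ always,
$$\mathbb E_Y\sum_{z\in I}\ln g_z\ge\frac q4\sum_z\Big(m_z-\ln\frac2\eta\Big).$$
Substitute this in (6) and apply Markov's inequality. $\square$

## B Appendix: Proof of Theorem 2

Let $L=\lceil\log_2T\rceil$ and $R=NL+k$. We use the elementary bounds
$$\lambda H\le\tfrac1{64},\qquad |\Theta|\le 2H/\varepsilon,\qquad L\le\min\{T,2\ell\},\qquad R\le 2NkT .$$

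Generate all outcomes in advance, so that the $i$th play of $z$ returns the $i$th term of an independent i.i.d. sequence with law $P_z$. Let $X_z^c$ be the list of copy-$c$ blocks of this sequence at levels $0,\dots,L-1$. These blocks contain every outcome that can be observed in $T$ steps. The family $X$ has the form required in Appendix A.

### B.1 Properties of the Planning Equations

For $V\in[0,H]^{\mathcal S}$,
$$\frac{\partial F_z}{\partial V(s)}=\hat P_z(s)\big(1+2\lambda(V(s)-\hat P_zV)\big).$$
These derivatives are nonnegative and sum to one. So $F_z$ is monotone and $1$-Lipschitz in the supremum norm. The map $\mathcal T$ that (3) defines on $V\in[0,H]^{\mathcal S}$ is therefore a monotone $\gamma$-contraction. It has a unique fixed point, and $O((H/\varepsilon)\ln(H/\varepsilon))$ iterations give accuracy $\varepsilon$.

### B.2 The Selected Price Is Nearly Correct

Let $h_j$ satisfy (2) for $(r_j,\rho_j)$, and set $g_j=1+(1+\varepsilon)h_j$. This is a deterministic function with values in $[1,H]$.

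We use Theorem 1 of Audibert et al. (2009). For $n$ i.i.d. variables in $[0,H]$ whose empirical law has variance $\hat\sigma^2$, the empirical mean is within $\sqrt{2\hat\sigma^2\ell/n}+3H\ell/n$ of the true mean with probability at least $1-3e^{-\ell}$. This deviation is at most
$$\lambda\hat\sigma^2+\frac{\ell}{2\lambda n}+\frac{3H\ell}{n}\le\lambda\hat\sigma^2+\frac{\ell}{\lambda n}.$$
A union bound over $2NL$ blocks and $k$ functions gives an event $\mathcal E_1$, of probability at least $1-\delta/4$, on which $F_z(g_j)\ge P_zg_j$ for every block and every $j$.

Work on $\mathcal E_1$, and let $\theta\ge(1+\varepsilon)/\rho_j$. Since $\gamma P_zg_j\ge P_zg_j-\varepsilon$, condition (2) gives
$$\max_a\{\theta r_j(s,a)-1+\gamma P_{s,a}g_j\}\ge g_j(s).$$
Hence $\mathcal Tg_j\ge g_j$. By monotonicity the fixed point satisfies $V\ge g_j\ge1$, so $\theta$ passes the test in step 3.

The grid $\Theta$ meets the interval $[(1+\varepsilon)/\rho_j,(1+\varepsilon)^2/\rho_j]$. Thus on $\mathcal E_1$ the price $\theta_t$ in force at step $t$ passes the test, and
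$$\theta_t\le(1+\varepsilon)^2/\rho_{j_t}. \tag{7}$$

Let $(Q_t,V_t)$ be the exact solution of (3) for that price. The chosen pair satisfies $Q_t(z_t)\ge1/2-\varepsilon>0$ and $Q_t(z_t)\ge V_t(s_t)-2\varepsilon$. In particular, the truncation at zero is inactive. If $l_{z_t}\ge0$, it follows that
$$V_t(s_t)-2\varepsilon\le\theta_tr_{j_t}(z_t)-1+F_{z_t}(V_t). \tag{8}$$

### B.3 A Leave-One-Out Estimate

For a block of $n\le T$ outcomes of $z$ with empirical law $\hat P$, and for $V\in[0,H]^{\mathcal S}$, define
$$\omega_z(V)=\lambda n\big(\hat PV+\lambda\operatorname{Var}_{\hat P}V-P_zV-3\lambda\operatorname{Var}_{P_z}V\big).$$

First let $V$ be deterministic. Put $\zeta=V-P_zV$, $U=\zeta+\lambda\zeta^2$ and $\sigma^2=\operatorname{Var}_{P_z}V$. Since $\operatorname{Var}_{\hat P}V\le\hat P\zeta^2$, we have $\omega_z(V)\le\lambda n(\hat PU-3\lambda\sigma^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
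$$P_ze^{\lambda U}\le1+\lambda^2\sigma^2+(65/64)^2\lambda^2\sigma^2\le e^{3\lambda^2\sigma^2}.$$
Therefore
$$\mathbb E\,e^{\omega_z(V)}\le1. \tag{9}$$
Variance is $2H$-Lipschitz on $[0,H]^{\mathcal S}$. Together with B.1, this gives
$$|\omega_z(V)-\omega_z(V')|\le3\lambda n\|V-V'\|_\infty. \tag{10}$$

A *configuration* is a vector $\kappa=(j,(l_z)_z)$ with $1\le j\le k$ and $-1\le l_z\le L-1$. Let $x=(x_z)_z$ consist of one list of blocks for each pair. Equations (3) then have a solution $V_{\kappa,\theta}(x)$ that is a deterministic function of $\kappa$, $\theta$ and $x$. Define
$$f_{z,\kappa}(x)=\max\Big\{0,\ \max_{\theta\in\Theta}\omega_z\big(V_{\kappa,\theta}(x)\big)\Big\},$$
where $\omega_z$ uses the level-$l_z$ block of $x_z$. Set $f_{z,\kappa}=0$ if $l_z=-1$.

For $v\in[0,H]$, let $V^v_{\kappa,\theta}$ solve (3) with the equation for $z$ replaced by $Q(z)=v$. This function does not depend on $x_z$. It equals $V_{\kappa,\theta}(x)$ when $v$ is the actual value of $Q(z)$. Contraction gives
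$$\|V^v-V^{v'}\|_\infty\le\max\{|v-v'|,\ \gamma\|V^v-V^{v'}\|_\infty\},$$
so $v\mapsto V^v$ is $1$-Lipschitz. By (10),
$$\omega_z\big(V_{\kappa,\theta}(x)\big)\le1+\max_{v\in\{0,H/T,\dots,H\}}\omega_z\big(V^v_{\kappa,\theta}\big). \tag{11}$$
Once the other coordinates of $x$ are fixed, (9) applies to every term in this maximum.

### B.4 Joint Control over the Whole Run

The configurations of a run increase in the coordinatewise order. They therefore lie on a maximal chain $w$ of that order. Each maximal chain has $R$ elements, so there are at most $R$ rounds. There are at most $(N+1)^R$ maximal chains.

For a fixed chain $w$, put $f_z^w=\max_{\kappa\in w}f_{z,\kappa}$. By (9) and (11), these functions satisfy the hypothesis of Lemma 1 with
$$\Lambda=1+eR|\Theta|(T+1)\le e^{2\ell}.$$
Apply the lemma with $\eta=e^{-2\ell}$ and $u=R\ln(N+1)+\ln(4/\delta)\le2R\ell$. A union bound gives an event $\mathcal E_2$, of probability at least $1-\delta/4$, on which every maximal chain satisfies
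$$\sum_zm(f_z^w;X)\le11N\ell+128R\ell^2\le140R\ell^2. \tag{12}$$

Next, condition on all of $X$ and on the coins of the earlier rounds. The configuration $\kappa$ of the current round is then determined, while its coins $J$ are still uniform. Apply (4) with a union bound over at most $R$ rounds and $N$ pairs. We obtain an event $\mathcal E_3$, of probability at least $1-RN\eta\ge1-\delta/4$, on which every round and every pair satisfy
$$f_{z,\kappa}(X^J)\le m(f_{z,\kappa};X).$$

Let $w$ be a maximal chain containing the configurations of the actual run, and write $m_z=m(f_z^w;X)$. On $\mathcal E_2\cap\mathcal E_3$, these numbers satisfy (12). Since $m(f_{z,\kappa};X)\le m_z$ for $\kappa\in w$, at every step $t$ and for every pair with $l_z\ge0$ we also have
$$F_z(V_t)\le P_zV_t+3\lambda\operatorname{Var}_{P_z}V_t+\frac{\ell+m_z}{\lambda n_z}. \tag{13}$$

### B.5 Summation along the Trajectory

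Work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. Write $p_t=\theta_tr_{j_t}(z_t)$ and $\sigma_t^2=\operatorname{Var}_{P_{z_t}}V_t$. Let $e_t=(\ell+m_{z_t})/(\lambda n_{z_t})$ if $l_{z_t}\ge0$ at step $t$, and let $e_t=H+1$ otherwise. Then
$$1-2\varepsilon\le p_t+e_t+3\lambda\sigma_t^2+P_{z_t}V_t-V_t(s_t). \tag{14}$$
This follows from (8) and (13) in the first case, and from $0\le V_t\le H$ in the second.

We absorb the variance term by a convex change of potential. Put
$$W_t=V_t+8\lambda V_t^2\in[0,2H],\qquad \alpha_t=1+16\lambda V_t(s_t)\in[1,1+\varepsilon].$$
Convexity of the square gives
$$P_{z_t}W_t-W_t(s_t)\ge\alpha_t\big(P_{z_t}V_t-V_t(s_t)\big)+8\lambda\sigma_t^2 .$$
Multiplying (14) by $\alpha_t$ and using $3\alpha_t\le4$, we obtain
$$1-2\varepsilon\le(1+\varepsilon)(p_t+e_t)+P_{z_t}W_t-W_t(s_t)-4\lambda\sigma_t^2. \tag{15}$$

The variables $\xi_t=P_{z_t}W_t-W_t(s_{t+1})$ are martingale differences for the filtration of the sampler's observations and coins. They satisfy $|\lambda\xi_t|\le1$, and their conditional variances are at most $(1+\varepsilon)^2\sigma_t^2\le2\sigma_t^2$. Hence
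$$\exp\Big(\lambda\sum_{i\le t}\xi_i-2\lambda^2\sum_{i\le t}\sigma_i^2\Big)$$
is a supermartingale. The maximal inequality gives an event $\mathcal E_4$, of probability at least $1-\delta/4$, on which
$$\sum_{i\le t}\xi_i\le2\lambda\sum_{i\le t}\sigma_i^2+\frac\ell\lambda\qquad\text{for all }t\le T.$$

The differences $W_i(s_{i+1})-W_i(s_i)$ telescope within each round, so they sum to at most $2HR$. On the intersection of the four events, summing (15) gives
$$(1-2\varepsilon)t\le(1+\varepsilon)\sum_{i\le t}(p_i+e_i)+2HR+\frac\ell\lambda. \tag{16}$$

A pair is played at most twice while $l_z=-1$, and at most $4\cdot2^l$ times while $l_z=l$. By (12) and the bound $R\le2(N+k)\ell$,
$$\sum_{i\le T}e_i\le2N(H+1)+\frac{4L}{\lambda}\sum_z(\ell+m_z)\le\frac{C\bar D(N+k)\ell^4}{\varepsilon}.$$
The last two terms of (16) obey the same bound. Finally, apply (7) and the inequality $(1-2\varepsilon)(1+\varepsilon)^{-3}\ge1-5\varepsilon$. $\square$

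## C Appendix: Proofs of Theorem 1 and the Corollaries

### C.1 The Upper Bound

**Certified rates.** Let $\bar D\ge D$. For $z=(v,a)$, the task $\mathbf 1_z$ has $\bar D$-certified rate $1/\tau_z$, with $h=D-\operatorname{dist}(\cdot,v)$. At $s\ne v$, condition (2) is the Bellman equation for $\operatorname{dist}(\cdot,v)$. At $v$, it follows from $\tau_z+P_zh=1+D=1+h(v)$. Also $1\le\tau_z\le2\bar D$.

**One run.** Order the pairs and use their $k=N$ indicators as tasks. Let the task in force be the first pair whose quota is unmet. Whenever that pair $z$ is played, the *remaining work*
$$\sum_{z'}\big(b_{z'}-\text{number of plays of }z'\big)_+\,\tau_{z'}$$
decreases by $\tau_z$. Its initial value is $\mu$.

A *run of order $i$* executes the sampler of Section 3.3 with fresh data and with
$$\bar D=2^i,\qquad\varepsilon=\tfrac1{20},\qquad\text{failure probability }\tfrac14,\qquad T=T_i=C_12^iN\lceil\log_2(2^{i+1}N)\rceil^4 .$$
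For these parameters, $\ell=O(\ln C_1+\ln(2^{i+1}N))$. If the absolute integer $C_1$ is large enough, the subtracted term in Theorem 2 is therefore at most $T_i/4$.

Call a run *successful* if it completes the quota or reduces the remaining work by at least $T_i/2$. When $2^i\ge D$, Theorem 2 shows that a run is successful with conditional probability at least $3/4$, whatever happened before it.

**The full sampler.** Put $K=\lceil8\ln(1/\delta)\rceil$. For $i=0,1,2,\dots$, perform $K$ runs of order $i$, and stop when the quota is met. Plays from all runs count toward the quota. This procedure does not use $D$.

Let $i^*$ be the least $i$ such that $2^i\ge D$ and $KT_i\ge4\mu$. The number of successful runs of order $i^*$ stochastically dominates a binomial variable with parameters $K$ and $3/4$. By Hoeffding's inequality, it is at least $K/2$ with probability at least $1-e^{-K/8}\ge1-\delta$. In that event the quota is met by the end of these runs.

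Since $2T_i\le T_{i+1}\le32T_i$, the total number of steps is at most
$$2KT_{i^*}\le2\max\{KT_{\lceil\log_2D\rceil},\,128\mu\}.$$
This is the bound in Theorem 1(a). The bound on computation follows from B.1 and the bound on the number of rounds. $\square$

### C.2 The Lower Bound

Take ordinary cells $0,\dots,S-2$ and one rare cell $v$, and start at $0$. At an ordinary cell $s$, the actions $a\in\{0,1\}$ lead to $2s+a\bmod(S-1)$, and the other actions stay at $s$. Every action at $v$ leads to $0$. Call this the null model. It has $N_0=(S-1)(A-2)\ge SA/6$ pairs with an ordinary cell and $a\notin\{0,1\}$.

For each such pair $z$, form model $z$ by letting $z$ lead to $v$ with probability $\beta=2/D\le1/2$. Any ordinary cell can be reached from any other in $\lceil\log_2S\rceil\le D/2$ steps, by choosing binary digits. Model $z$ therefore has diameter at most $D$.

Let $Z_z$ be the number of plays of $z$ in the first $M$ steps under the null model. Couple the two models until the first transition to $v$. In model $z$, the probability that $v$ is not reached within $M$ steps is then $\mathbb E(1-\beta)^{Z_z}$. Since $\sum_zZ_z\le M$, Jensen's inequality gives
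$$\frac1{N_0}\sum_z\mathbb E(1-\beta)^{Z_z}\ge(1-\beta)^{M/N_0}\ge\exp\Big(-\frac{24M}{DSA}\Big).$$
The left side is at most $\delta$, which proves the first claim.

For the second claim, fix any model $z$ and place the whole quota $B$ on one pair at $v$. Each play of that pair requires a new transition to $v$. The expected number of such transitions in $M$ steps is at most $2M/D$. By Markov's inequality, a success probability of at least $1/2$ forces $M\ge DB/4$. $\square$

### C.3 The Corollaries

For Corollary 1, take $b\equiv1$, so that $\mu\le2DSA$. Each cell has Euclidean diameter at most $\varepsilon_0/(2\tilde L)$, so visiting all cells implies the event in (1).

For Corollary 2, set
$$r'=\frac{1+r}2,\qquad\rho'=\frac{1+\rho^*}2\in[\tfrac12,1],\qquad h=\frac{h^*-\min h^*}{2\rho'}.$$
These satisfy (2), so $\rho'$ is a $\bar D$-certified rate for $r'$. Theorem 2 with $k=1$ gives
$$\rho^*T-\sum_tr(z_t)=2\Big(\rho'T-\sum_tr'(z_t)\Big)\le10\varepsilon T+\frac{C\bar DN\ell^4}{\varepsilon}.$$
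Let $\ell_0=\ln(2\bar DNT/\delta)$, and choose $\varepsilon=\ell_0^2\sqrt{\bar DN/T}$. If $\varepsilon\le1/4$, then $\ell=O(\ell_0)$ and the claim follows. Otherwise the regret is at most $T\le4\ell_0^2\sqrt{\bar DNT}$. $\square$
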